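# Minimax theorems and rayless graphs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $V$ be a non-empty countable set, possibly finite, and let $X=\prod_{v\in V}X_v$ be a product of non-zero Euclidean spaces, with the product topology. Let $Y$ be a Fréchet space. Following Rockafellar [13], we call $\{A,B,K\}$ a *saddle-element* if $A\subseteq X$ and $B\subseteq Y$ are non-empty convex sets and $K:A\times B\to\mathbb R$ is concave in $x$ and convex in $y$.

An *inner part* of $B$ is a non-empty subset $B^\circ$, open relative to $B$, such that $(1-t)y+ty'\in B^\circ$ whenever $y\in B$, $y'\in B^\circ$ and $0<t\le1$. The set $B$ is an inner part of itself, and in finite dimensions its relative interior is the smallest one.

A saddle-element is *closed in $x$* if, for every $y$ in some inner part $B^\circ$, the function $K(\cdot,y)$, extended by $-\infty$, is upper semicontinuous on $X$. It is *closed in $y$* if, for every $x$ in some inner part $A^\circ$, the function $K(x,\cdot)$, extended by $+\infty$, is lower semicontinuous on $Y$. It is *closed* if it has both properties. In finite dimensions this is the notion of [13].

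Let $L$ be the convex cone of *directions of recession* of the maximizer. These are the $d\in X$ such that, for all $x\in A$ and $y\in B$, the half-line $\{x+\lambda d:\lambda\ge0\}$ lies in $A$ and $K(x+\lambda d,y)$ is non-decreasing in $\lambda$. We consider the conditions

$$\text{(I)}\quad L=\{0\},\qquad\qquad \text{(I*)}\quad L=-L,$$

and their counterparts (II) and (II\*) for the minimizer. Theorem 8 of [13] says that, for a closed saddle-element in finite dimensions, (I) implies

$$\max_{x\in A}\ \inf_{y\in B}K(x,y)=\inf_{y\in B}\ \sup_{x\in A}K(x,y)<+\infty, \tag{1.1}$$

and that (I) and (II) together give a saddle-point. The argument there works equally well under (I\*) and (II\*); see also [14, §37]. These hypotheses concern only half-lines. With infinitely many variables they are no longer sufficient in general. Our purpose is to determine exactly for which patterns of interaction among the variables they remain sufficient.

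Such a pattern is a graph $\Gamma$ with vertex set $V$. For $T\subseteq V$, let $[x,x']_T$ be the point that agrees with $x$ on $T$ and with $x'$ elsewhere. A function $f:A\to\mathbb R$ is *$\Gamma$-local* if the following holds. Whenever $S\subseteq V$ is finite, $T$ is a component of $\Gamma-S$, and $x,x'\in A$ agree on $S$, both $[x,x']_T$ and $[x',x]_T$ belong to $A$, and

$$f([x,x']_T)+f([x',x]_T)=f(x)+f(x'). \tag{1.2}$$

This is an additive form of the Markov property of random fields. The typical case is a sum of terms, subject to constraints, where each term and each constraint involves finitely many pairwise adjacent vertices. For a complete graph every function is local. A *ray* is an infinite sequence of distinct vertices, each adjacent to the next, and a graph without rays is *rayless*.

We shall prove the following. *If $\Gamma$ is rayless, then* (I\*) *implies* (1.1) *for every closed saddle-element whose sections $K(\cdot,y)$ are $\Gamma$-local. If $\Gamma$ contains a ray, there is such a saddle-element satisfying* (I) *whose lower and upper saddle-values differ.* No locality is required in $y$. A graph with one vertex gives back Rockafellar's theorem.

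Suppose that $Y$ is also a countable product of Euclidean spaces and that the sections $K(x,\cdot)$ are local for a second graph. Then (I\*) and (II\*) guarantee a saddle-value for all such closed saddle-elements exactly when one of the graphs is rayless. They guarantee a saddle-point exactly when both are.

We also settle the case where closedness in $y$ is dropped and $K$ is instead local in both arguments jointly. This is the situation of Lagrangians with finitely supported multipliers. The exact condition is then that $V$ be *dispersed* in the joint graph (§5).

The infinite-dimensional minimax theorems known to us rest on a compactness hypothesis [6], on coercivity ([5], and recently [10] in Hadamard spaces), or on an interiority condition for the conjugate [15]. Existence theorems based on recession ordinarily add a compactness assumption [2] or remain finite-dimensional [1], [3]. McLinden [11] gives a criterion for a closed saddle-function to have a non-empty compact set of saddle-points.

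The closest earlier result is due to Pennanen and Perkkiö [12]. They treat convex stochastic programs with finitely many stages, nested information and an integrable lower bound, and they obtain solutions and a zero duality gap from the analogue of (I\*). Their probability space is arbitrary, so our theorems do not contain theirs. On a countable probability space their graphs have paths of bounded length. Here the graph may be any rayless graph, the opponent is general, no bound on the payoff is assumed, and the condition on the graph is shown to be necessary.

The proof has three steps. A category argument shows that, for a sufficiently large set of strategies $y$, the payoff is bounded above in terms of a fixed finite set of variables. This allows a family of good strategies that escapes to infinity to be confined to one component of the graph after finitely many vertices are deleted. Repeating the confinement produces a ray.

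## 2. Concave functions of countably many variables.

The continuous dual $X^*$ consists of the linear functionals that depend on finitely many variables. Its algebraic dual is $X$. Consequently:

(2.1) *Every linear functional on a subspace of $X^*$ has the form $u\mapsto u(x)$ for some $x\in X$.*

For finite $F\subseteq V$ we write $x_F$ for the projection of $x$ to $X_F=\prod_{v\in F}X_v$, and we put $|x|_F=\max_{v\in F}|x_v|$, with $|x|_\emptyset=0$. For a subspace $M\subseteq X$, the symbol $M^\perp$ denotes its annihilator in $X^*$.

A *majorant* of a concave function $f:A\to\mathbb R$ is a function $u+c$, with $u\in X^*$ and $c\in\mathbb R$, such that $u+c\ge f$ on $A$. We use the following standard consequence of the Hahn–Banach theorem [5, Ch. I].

(2.2) *If $f$, extended by $-\infty$, is upper semicontinuous on $X$, then this extension is the pointwise infimum of the majorants of $f$.*

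Inequalities pass from an inner part to the whole set:

(2.3) *If $h:B\to[-\infty,+\infty)$ is convex, $\gamma$ is real, and $h\ge\gamma$ on $B^\circ$, then $h\ge\gamma$ on $B$.*

Indeed, for $y'\in B^\circ$ and $0<t<1$ we have $\gamma\le(1-t)h(y)+th(y')$, and we let $t\to0$. The same applies to $A$ and $A^\circ$.

**Lemma 1.** *Let $\{A,B,K\}$ be closed in $x$. A vector $d$ belongs to $L$ if and only if $u(d)\ge0$ for every majorant $u+c$ of every $K(\cdot,y)$ with $y\in B^\circ$. Under* (I\*)*, therefore, $L$ is a subspace, each $K(\cdot,y)$ is invariant under translation by $L$, and all these functionals $u$ lie in $L^\perp$.*

**Proof.** If $d\in L$ and $x\in A$, then $u(x)+\lambda u(d)+c\ge K(x,y)$ for all $\lambda\ge0$, so $u(d)\ge0$.

Conversely, suppose that all these inequalities hold, and let $x\in A$. By (2.2), the half-line $x+\lambda d$ lies in $A$, and $K(x+\lambda d,y)$ is non-decreasing in $\lambda$ for $y\in B^\circ$. The asymptotic slope

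$$h(y)=\lim_{\lambda\to\infty}K(x+\lambda d,y)/\lambda\in[-\infty,+\infty)$$

is convex on $B$ and non-negative on $B^\circ$. By (2.3) it is non-negative on $B$. A concave function on a half-line with non-negative asymptotic slope is non-decreasing. Thus $d\in L$. The last assertion follows by considering $d$ and $-d$. ∎

## 3. A uniform bound for closed saddle-elements.

Each majorant involves finitely many variables, but these may change with $y$. Closedness in $y$ supplies the uniformity that we need.

**Lemma 2.** *Let $\{A,B,K\}$ be closed. There are a finite set $F\subseteq V$, a number $n$ and a point $y^0$ such that the set*

$$B'=\{y\in B:\ K(x,y)\le n(1+|x|_F)\ \text{ for all }x\in A\}$$

*contains $y^0$ and, for each $y\in B$, contains $(1-\delta)y^0+\delta y$ for some $\delta\in(0,1)$.*

**Proof.** Fix $x^0\in A^\circ$. The epigraph

$$E=\{(y,t)\in B\times\mathbb R:\ K(x^0,y)\le t\}$$

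is convex and closed in $Y\times\mathbb R$, so it is a Baire space. Let $F_1\subseteq F_2\subseteq\cdots$ be finite sets with union $V$, and put

$$E_n=\{(y,t)\in E:\ K(x,y)\le n(1+|x|_{F_n})\ \text{ for all }x\in A^\circ\}.$$

These sets are closed, because $K(x,\cdot)$ is lower semicontinuous for $x\in A^\circ$. By (2.3), the inequality defining $E_n$ extends to all $x\in A$.

For $y\in B^\circ$ the function $K(\cdot,y)$ has a majorant. Hence the $E_n$ cover the non-empty open subset $\{(y,t)\in E:y\in B^\circ\}$ of $E$. By Baire's theorem, some $E_n$ has an interior point $(y^0,t^0)$ relative to $E$. Take $F=F_n$. For any $y\in B$, the point

$$(1-\delta)(y^0,t^0)+\delta\,(y,K(x^0,y))$$

lies in $E$ and tends to $(y^0,t^0)$ as $\delta\downarrow0$. It therefore lies in $E_n$ for small $\delta$. ∎

## 4. Families that escape to infinity.

Throughout this section, $\{A,B,K\}$ is closed in $x$ and satisfies (I\*).

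We consider families indexed by a set $J$ carrying an ultrafilter. A family need only be defined on a member of the ultrafilter, and all limits are taken along it. A family of real numbers is *bounded*, *bounded below* or *bounded above* if its limit is finite, is not $-\infty$, or is not $+\infty$, respectively.

A family $(x^j)$ in $A$ is *safe* if $K(x^j,y)$ is bounded below for each $y\in B$. By concavity, a family of convex combinations of a safe family with finitely many fixed points of $A$ is again safe, even if the weights depend on $j$. A safe family *escapes* if $u(x^j)$ is unbounded for some $u\in L^\perp$.

**Lemma 3.** *If no safe family escapes, then* (1.1) *holds. If in addition $L=\{0\}$ and the common value is finite, the set of maximizers in* (1.1) *is compact.*

**Proof.** Let $\beta$ be the inf sup in (1.1). Always $\inf_yK(x,y)\le\beta$, so there is nothing to prove if $\beta=-\infty$. Assume $\beta>-\infty$.

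Let $J$ be the set of pairs $j=(D,\gamma)$, where $D\subseteq B$ is finite and non-empty and $\gamma<\beta$ is real. For each such pair there is $x^j\in A$ with $K(x^j,y)>\gamma$ for all $y\in D$. This is the separation argument of [7]. If there were no such point, the convex set

$$\{t\in\mathbb R^D:\ \text{for some }x\in A,\ \ t_y<K(x,y)-\gamma\ \text{ for all }y\in D\}$$

would miss the origin. Separation would then give weights $\mu_y\ge0$ of sum one with $\sum\mu_yK(x,y)\le\gamma$ on $A$. It would follow that $\sup_xK(x,\sum\mu_yy)\le\gamma<\beta$, which is impossible.

Direct $J$ by increasing $D$ and $\gamma$, and take an ultrafilter containing all tails. Then $\lim K(x^j,y)\ge\beta$ for each $y\in B$, so the family is safe. Since it does not escape, (2.1) gives $\bar x\in X$ with

$$u(\bar x)=\lim u(x^j)\qquad(u\in L^\perp).$$

By Lemma 1, $u(\bar x)+c\ge\beta$ for every majorant $u+c$ of $K(\cdot,y)$ with $y\in B^\circ$. By (2.2), $\bar x\in A$ and $K(\bar x,y)\ge\beta$ on $B^\circ$. In particular $\beta<+\infty$, and (2.3) extends the inequality to $B$. This proves (1.1).

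When $\beta$ is finite, the set of maximizers is the closed set

$$\{x\in A:K(x,y)\ge\beta\text{ for all }y\in B^\circ\}.$$

Every family in this set is safe. If $L=\{0\}$, each coordinate must therefore be bounded on it, and Tychonoff's theorem applies. ∎

For a set $T$ of vertices, put

$$L_T=\{d\in L:\ d_v=0\text{ for all }v\in V\setminus T\}.$$

A safe family *escapes within $T$* if its coordinates outside $T$ do not depend on $j$, and $u(x^j)$ is unbounded for some $u\in L_T^\perp$. For $T\supseteq V$ this just means that it escapes.

The next lemma uses a familiar device, that of normalizing and eliminating directions of constancy; compare [9], [12]. With infinitely many variables there need not be a fastest-growing coordinate by which to normalize. The lemma turns that difficulty to use.

**Lemma 4.** *Suppose that some family escapes within $T$, and let $F\subseteq V$ be finite. Then some family $(x^j)$ with $|x^j|_F$ bounded escapes within $T$.*

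**Proof.** Start with any family $(x^j)$ that escapes within $T$. Let $Z$ be a complement in $X_F$ of the projection of $L_T$. Adding a suitable element of $L_T$ to each $x^j$, we may assume that $x^j_F\in Z$. The family still escapes within $T$. If $|x^j|_F$ is now bounded, we have finished.

Otherwise, choose a basis of the functionals on $X_F$ that annihilate the projection of $L_T$. Its members belong to $L_T^\perp$, and the maximum of their absolute values is a norm on $Z$. One member, $u_0$, realizes this maximum at $x^j_F$ for all $j$ in a set of the ultrafilter. Put $N_j=\max\{1,|u_0(x^j)|\}$. Then $N_j\to\infty$, and $|x^j|_F/N_j$ is bounded.

We claim that $u(x^j)/N_j$ is unbounded for some $u\in L_T^\perp$. If not, (2.1) gives $d\in X$ with

$$u(d)=\lim u(x^j)/N_j\qquad(u\in L_T^\perp).$$

The coordinate functionals outside $T$ belong to $L_T^\perp$, so $d$ vanishes outside $T$. If $u+c$ is a majorant of $K(\cdot,y)$ with $y\in B^\circ$, then $u\in L^\perp\subseteq L_T^\perp$. Moreover $u(x^j)$ is bounded below, because the family is safe. Hence $u(d)\ge0$. Lemma 1 now gives $d\in L_T$, so that $u_0(d)=0$. But $|u_0(d)|=1$ by the choice of $N_j$. This proves the claim.

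Let $a$ be one fixed member of the family. Then $a+(x^j-a)/N_j$ is safe, is constant outside $T$, and is bounded on $F$. By the claim it escapes within $T$. ∎

## 5. Splitting along finite sets of vertices.

Let $G$ be a countable graph whose vertex set contains $V$. A finite set $S$ of vertices will be said to *split* $K$ if it has the following property. For every safe family $(x^j)$ with $|x^j|_{S\cap V}$ bounded, there are a number $\varepsilon>0$, a point $a\in A$ and a family $(b^j)$ in $X$, bounded in each coordinate, such that

$$[\,\varepsilon x^j+b^j,\ a\,]_{T\cap V} \tag{5.1}$$

is a safe family in $A$ for every component $T$ of $G-S$.

**Lemma 5.** *In each of the following cases, every finite set of vertices is contained in a finite set that splits $K$.*

(a) *The saddle-element is closed, $G$ has vertex set $V$, and every $K(\cdot,y)$ is $G$-local.*

(b) *The saddle-element is closed in $x$, the space $Y=\prod_{w\in W}Y_w$ is a countable product of Euclidean spaces, $G$ has the disjoint union $V\cup W$ as vertex set, and $K$ is $G$-local as a function on $A\times B$.*

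**Proof.** We begin with a construction common to both cases. Let $S$ be finite, write $S'=S\cap V$, and let $(x^j)$ be safe with $|x^j|_{S'}$ bounded. Choose $a^0,\dots,a^k\in A$ whose projections to $X_{S'}$ form an affine basis of the affine hull of the projection of $A$. Let $a$ be their barycentre.

For a sufficiently small $\varepsilon\in(0,1)$, and all $j$ in a set of the ultrafilter, the point $(a_{S'}-\varepsilon x^j_{S'})/(1-\varepsilon)$ is a convex combination $\sum_i\lambda_i^ja^i_{S'}$. Put

$$b^j=(1-\varepsilon)\sum_i\lambda^j_ia^i,\qquad z^j=\varepsilon x^j+b^j.$$

The family $(z^j)$ is safe and agrees with $a$ on $S'$. Fix a component $T$ of $G-S$, and put

$$p^j=[z^j,a]_{T\cap V},\qquad q^j=[a,z^j]_{T\cap V}.$$

By locality these points lie in $A$. Both agree with $a$ on $S'$. We must show that $(p^j)$ is safe when $S$ is suitably chosen.

*Case* (a). Take $F$, $y^0$ and $B'$ from Lemma 2, and let $S$ be any finite set containing $F$. For $y\in B'$, both $K(p^j,y)$ and $K(q^j,y)$ are bounded above. By (1.2),

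$$K(p^j,y)=K(z^j,y)+K(a,y)-K(q^j,y),$$

so $K(p^j,y)$ is also bounded below for $y\in B'$.

For an arbitrary $y\in B$, choose $\delta\in(0,1)$ with $y^\delta=(1-\delta)y^0+\delta y\in B'$. Then

$$\delta K(p^j,y)\ge K(p^j,y^\delta)-(1-\delta)K(p^j,y^0),$$

and the right side is bounded below. Thus $(p^j)$ is safe.

*Case* (b). Let $R$ be the given finite set of vertices. Since $B^\circ$ and $B$ have the same affine hull, we can choose $y^0,\dots,y^l\in B^\circ$ whose projections to the coordinates in $R\cap W$ form an affine basis of the affine hull of the projection of $B$. Let $e$ be their barycentre. Choose a majorant of each $K(\cdot,y^i)$, and let $S$ consist of $R$ and the finitely many vertices of $V$ on which these majorants depend.

Then $S\cap W=R\cap W$, and the families $K(p^j,y^i)$ and $K(q^j,y^i)$ are bounded above. By convexity, $K(q^j,e)$ is bounded above too.

Suppose first that $y\in B$ agrees with $e$ on $S\cap W$. By locality, the points $y'=[y,e]_{T\cap W}$ and $y''=[e,y]_{T\cap W}$ belong to $B$. The pairs $(z^j,y')$ and $(a,y'')$ agree on $S$, and exchanging their parts on $T$ gives $(p^j,y)$ and $(q^j,e)$. Hence

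$$K(p^j,y)=K(z^j,y')+K(a,y'')-K(q^j,e),$$

which is bounded below.

For an arbitrary $y\in B$, there are $\delta\in(0,1)$ and convex weights $\mu_i$ such that $\bar y=\delta y+(1-\delta)\sum\mu_iy^i$ agrees with $e$ on $S\cap W$. Then

$$\delta K(p^j,y)\ge K(p^j,\bar y)-(1-\delta)\sum_i\mu_iK(p^j,y^i),$$

and again the right side is bounded below. ∎

A *walk* is a sequence of vertices in which consecutive terms are adjacent. We call $V$ *dispersed* in $G$ if no infinite walk visits $V$ infinitely often while visiting each vertex only finitely often.

If $V$ is the whole vertex set, this says exactly that $G$ is rayless. A ray is itself such a walk. Conversely, from such a walk one obtains a ray by passing from each vertex to the successor of its last occurrence.

The term is Jung's [8]. He requires that every ray can be separated from $V$ by finitely many vertices. The two definitions agree by the star–comb lemma [4, §8.2], although we shall not need this. The descent in the next proof is of the kind underlying Schmidt's rank for rayless graphs [17].

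**Theorem 1.** *Let $\{A,B,K\}$ be closed in $x$ and satisfy* (I\*)*. Suppose that $V$ is dispersed in the countable graph $G$, and that every finite set of vertices is contained in a finite set that splits $K$. Then no safe family escapes.*

**Proof.** Write $\partial T$ for the set of vertices outside $T$ that have a neighbour in $T$. We first establish the following step.

(5.2) *Suppose that $\partial T$ is finite and that some family escapes within $T$. For every finite set $R$ there is a connected set $T'\subseteq T\setminus R$ such that $T'$ meets $V$, the set $\partial T'$ is finite, and some family escapes within $T'$.*

Choose a finite $S\supseteq R\cup\partial T$ that splits $K$. By Lemma 4, there is a family $(x^j)$ escaping within $T$ with $|x^j|_{S\cap V}$ bounded. Take $u\in L_T^\perp$ with $u(x^j)$ unbounded.

The functional $u$ is the sum of its part on $S$ and its parts on finitely many components of $G-S$. The part on $S$ is bounded along the family. Hence the part $u'$ on some component $T'$ is unbounded along it. Since the family is constant outside $T$, this component meets $T\cap V$. Since $T'$ is connected and avoids $\partial T$, it is contained in $T$. It also avoids $R$, and $\partial T'\subseteq S$.

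The family (5.1) belonging to $T'$ is safe and is constant outside $T'$. The value of $u$ on it differs from $\varepsilon u'(x^j)$ by a bounded family, so it is unbounded. Finally, $u\in L_T^\perp\subseteq L_{T'}^\perp$. This proves (5.2).

Now suppose that a safe family escapes. Let $R_1\subseteq R_2\subseteq\cdots$ be finite sets exhausting the vertices. Starting with the whole vertex set, repeated use of (5.2) gives connected sets

$$T_1\supseteq T_2\supseteq\cdots,\qquad T_i\cap R_i=\emptyset,$$

and vertices $v_i\in T_i\cap V$. Join $v_i$ to $v_{i+1}$ by a finite path in $T_i$, and concatenate these paths. Each vertex belongs to only finitely many $T_i$. The resulting walk therefore visits each vertex finitely often and passes through infinitely many distinct $v_i$. This contradicts the assumption that $V$ is dispersed. ∎

## 6. Saddle-elements carried by rays and walks.

Both constructions below use a chain of parabolas, familiar from Khachiyan's example in semidefinite programming. An infinite chain of this kind defines a set that is unbounded but contains no half-line.

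Suppose that a graph $\Gamma$ on $V$ contains a ray $v_1,v_2,\dots$. Let $\xi_i$ be the first scalar coordinate of $x_{v_i}$. Define $A_\Gamma\subseteq X$ by

$$\xi_1\ge1,\qquad \xi_{i+1}\ge\xi_i^2\quad(i\ge1), \tag{6.1}$$

with all other scalar coordinates equal to zero.

**Lemma 6.** *The set $A_\Gamma$ is closed and convex and contains no half-line. The coordinate $\xi_1$ takes every value in $[1,\infty)$ on it. Every function of $\xi_1$ is $\Gamma$-local on $A_\Gamma$.*

**Proof.** A half-line in $A_\Gamma$ with direction $(\delta_i)$ would satisfy

$$\xi_{i+1}+\lambda\delta_{i+1}\ge(\xi_i+\lambda\delta_i)^2\qquad(\lambda\ge0).$$

This forces $\delta_i=0$ for every $i$. If $T$ is a component of $\Gamma-S$, every edge lies within $T\cup S$ or is disjoint from $T$. Exchanging the parts on $T$ of two points that agree on $S$ therefore preserves each constraint in (6.1). The remaining assertions are immediate. ∎

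**Lemma 7.** *Let $G$ be a countable graph on the disjoint union $V\cup W$, and suppose that $V$ is not dispersed in $G$. For suitable Euclidean spaces $X_v$ and $Y_w$ there is a saddle-element that is closed in $x$, has $K$ $G$-local on $A\times B$, satisfies* (I)*, and has $\sup_x\inf_yK=+\infty$.*

**Proof.** Let $p_1,p_2,\dots$ be a walk that visits $V$ infinitely often and each vertex finitely often. We may assume $p_1\in V$.

If $p_i\in V$, give that vertex two scalar variables $\xi_i,\zeta_i$, subject to $\zeta_i\ge\xi_i^2$. If $p_i\in W$, give it one scalar variable $\eta_i$. Each unvisited vertex receives one variable, fixed at zero. Every vertex thus carries finitely many variables. To the $i$-th step of the walk attach a constraint or a term as follows.

| $p_i$ | $p_{i+1}$ | constraint or term |
|---|---|---|
| in $V$ | in $V$ | constraint $\xi_{i+1}=\zeta_i$ |
| in $W$ | in $W$ | constraint $\eta_{i+1}=\eta_i$ |
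| in $V$ | in $W$ | term $-\zeta_i\eta_{i+1}$ |
| in $W$ | in $V$ | term $\eta_i\xi_{i+1}$ |

Let $A$ be defined by the constraints on $x$. Let $B$ consist of the finitely supported $y$ that satisfy the constraints on $y$. Let $K$ be $\xi_1$ plus the sum of all the terms.

The set $A$ is closed and convex, and each $K(\cdot,y)$ is the restriction of a continuous linear functional. Every term and constraint involves one vertex or one edge, and exchanges preserve finite support. Hence $K$ is $G$-local.

Let $i<i'$ be consecutive times at which the walk is in $V$. If $i'=i+1$, then $\xi_{i'}=\zeta_i$ on $A$. Otherwise the intervening $\eta$'s have a common value $\mu$, which is arbitrary and contributes $\mu(\xi_{i'}-\zeta_i)$ to $K$. Thus $\inf_yK(x,y)=\xi_1$ whenever $\xi_{i'}=\zeta_i$ for all such pairs. These equations can be satisfied with any value of $\xi_1$, so $\sup_x\inf_yK=+\infty$.

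In a direction of recession, every $\xi$-component vanishes because of the parabolas. The constraints and the arbitrary multipliers $\mu$ then force every $\zeta$-component to vanish. Hence (I) holds. ∎

## 7. Minimax theorems.

We can now state the main result. When $V$ has one element and $Y=\mathbb R^n$, locality is automatic, and part (a) together with its mirror image yields Theorem 8 of [13].

**Theorem 2.** *Let $\Gamma$ be a graph on the countable set $V$, and let $X=\prod_{v\in V}X_v$ carry the product topology.*

(a) *Suppose that $\Gamma$ is rayless. Let $Y$ be a Fréchet space, and let $\{A,B,K\}$ be a closed saddle-element on $X\times Y$ whose sections $K(\cdot,y)$ are $\Gamma$-local. If* (I\*) *holds, then*

$$\max_{x\in A}\ \inf_{y\in B}K(x,y)=\inf_{y\in B}\ \sup_{x\in A}K(x,y)<+\infty .$$

*If* (I) *holds and this value is finite, the maximizers form a compact set.*

(b) *Suppose that $\Gamma$ contains a ray. Then there is a closed saddle-element on $X\times\mathbb R$, with $K$ bounded and continuous and with $\Gamma$-local sections $K(\cdot,y)$, that satisfies* (I) *and has*

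$$\sup_x\inf_yK=0,\qquad \inf_y\sup_xK=1.$$

**Proof.** For (a), Lemma 5(a) and Theorem 1, with $G=\Gamma$, show that no safe family escapes. Lemma 3 gives the conclusions.

For (b), take $A=A_\Gamma$, $B=[1,\infty)$ and

$$K(x,y)=\frac{\xi_1}{\xi_1+y}.$$

This function is concave in $\xi_1$ and convex in $y$. Its infimum in $y$ is always $0$, and by Lemma 6 its supremum in $x$ is always $1$. The same lemma gives closedness, locality and (I). ∎

**Corollary.** *Let $Y=\prod_{w\in W}Y_w$ also be a countable product of non-zero Euclidean spaces, and let $\Delta$ be a graph on $W$. Consider the closed saddle-elements on $X\times Y$ that satisfy* (I\*) *and* (II\*) *and whose sections $K(\cdot,y)$ and $K(x,\cdot)$ are $\Gamma$-local and $\Delta$-local, respectively.*

(a) *All of them have a saddle-value if and only if at least one of $\Gamma$, $\Delta$ is rayless.*

(b) *All of them have a saddle-point if and only if both $\Gamma$ and $\Delta$ are rayless.*

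*The same equivalences hold with* (I) *and* (II) *in place of* (I\*) *and* (II\*)*.*

**Proof.** Both $X$ and $Y$ are Fréchet spaces, so Theorem 2(a) can be applied to either player. One application gives a saddle-value. Two give a finite value and optimal strategies for both players, and hence a saddle-point.

If $\Gamma$ contains a ray, the function $-1/\xi_1$ on $A_\Gamma\times\{0\}$ has no saddle-point. A ray in $\Delta$ is treated symmetrically. If both graphs contain rays, define $B_\Delta\subseteq Y$ as in (6.1), with coordinates $\eta_i$. The function $\xi_1/(\xi_1+\eta_1)$ on $A_\Gamma\times B_\Delta$ then has lower value $0$ and upper value $1$. By Lemma 6, all these saddle-elements are closed, have local sections, and satisfy (I) and (II). ∎

In Theorem 2 the manner in which the two players' variables interact plays no part. This changes when closedness in $y$ is given up, since the minimizer's variables can then relay constraints between those of the maximizer.

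**Theorem 3.** *For a countable graph $G$ on the disjoint union $V\cup W$, the following are equivalent.*

(a) *$V$ is dispersed in $G$.*

(b) *For every choice of Euclidean spaces $X_v$ and $Y_w$, assertion* (1.1) *holds for every saddle-element on $\prod X_v\times\prod Y_w$ that is closed in $x$, satisfies* (I\*)*, and has $K$ $G$-local on $A\times B$.*

**Proof.** Lemma 5(b), Theorem 1 and Lemma 3 show that (a) implies (b). Lemma 7 gives the converse. ∎

**Remarks.** Closedness in $y$ cannot be omitted from Theorem 2(a). To see this, apply Lemma 7 to a ray that alternates between $V$ and $W$. The resulting sections $K(\cdot,y)$ are local for the graph on $V$ with no edges, and yet (1.1) fails.

Nor can the product topology be replaced by a norm topology. The function $\sum_{v\ge1}(x_v/v-x_v^2/v^2)$ on $\ell^2$ is concave, norm-continuous and local for the graph with no edges. It has no non-zero direction of recession, but it is unbounded above.

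Locality, on the other hand, is needed in Theorem 2(a) only up to bounded errors. The proof of Lemma 5(a) is unchanged if $A$ admits the exchanges and, for each $y$, the two sides of (1.2) for $f=K(\cdot,y)$ differ by a bounded amount.

**Example.** Let $V$ and $W$ be the sets of agents, or information sets, of two opposing teams. In each state $\omega$ of a countable set, finitely many agents $V_\omega\subseteq V$ and $W_\omega\subseteq W$ act.

Let $g_\omega(x)$ and $h_\omega(y)$ be lower semicontinuous convex functions of these agents' actions, with values in $[0,+\infty]$. Infinite values express constraints. Let $k_\omega(x,y)$ be a continuous concave-convex function of the same actions, defined on the product of the closures of the effective domains of $g_\omega$ and $h_\omega$. Assume that, for all but finitely many $\omega$,

$$|k_\omega|\le\theta\,(g_\omega+h_\omega)+c_\omega,\qquad\text{where }0<\theta<1,\ \ c_\omega\ge0,\ \ \sum c_\omega<\infty .$$

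Suppose that $A=\{\sum g_\omega<\infty\}$ and $B=\{\sum h_\omega<\infty\}$ are non-empty, and put

$$K=\sum_\omega(k_\omega-g_\omega+h_\omega).$$

For $y\in B$, each term, extended by $-\infty$, is upper semicontinuous in $x$. All but finitely many terms are at most

$$-(1-\theta)g_\omega(x)+(1+\theta)h_\omega(y)+c_\omega .$$

Their sum is therefore upper semicontinuous on $X$ and equals $-\infty$ off $A$. The symmetric statement holds in $y$, so the saddle-element is closed. The sections $K(\cdot,y)$ are local for the graph $\Gamma$ that joins two maximizing agents whenever they act in a common state.

If only one maximizing agent acts in each state, as in an ordinary Bayesian game, then $\Gamma$ has no edges. More generally, suppose that $V$ is a rooted forest with no infinite branch and that every $V_\omega$ is a chain. Branches of unbounded finite length and infinite branching are allowed. Then $\Gamma$ is rayless. Indeed, a vertex of least height on a ray would be an ancestor of all its other vertices, and applying this to successive tails of the ray would produce an infinite branch. In these cases (I\*) gives the game a value and the maximizing team an optimal strategy, whatever the information of the opposing team may be.

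By contrast, consider a team of just two members with the overlapping information partitions

$$\{1,2\},\{3,4\},\dots\qquad\text{and}\qquad\{1\},\{2,3\},\{4,5\},\dots$$

of Rubinstein's electronic mail game [16]. Here $\Gamma$ is a ray, and by Theorem 2(b) condition (I) does not even guarantee a value.

## References

1. A. Auslender and M. Teboulle, *Asymptotic cones and functions in optimization and variational inequalities*, Springer, New York, 2003.
2. C. Baiocchi, G. Buttazzo, F. Gastaldi and F. Tomarelli, *General existence theorems for unilateral problems in continuum mechanics*, Arch. Rational Mech. Anal. 100 (1988), 149–189.
3. D. P. Bertsekas and P. Tseng, *Set intersection theorems and existence of optimal solutions*, Math. Program. 110 (2007), 287–314.
4. R. Diestel, *Graph theory*, 5th ed., Springer, Berlin, 2017.
5. I. Ekeland and R. Temam, *Convex analysis and variational problems*, North-Holland, Amsterdam, 1976.
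6. K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A. 39 (1953), 42–47.
7. K. Fan, I. Glicksberg and A. J. Hoffman, *Systems of inequalities involving convex functions*, Proc. Amer. Math. Soc. 8 (1957), 617–622.
8. H. A. Jung, *Wurzelbäume und unendliche Wege in Graphen*, Math. Nachr. 41 (1969), 1–22.
9. Yu. Kabanov and Ch. Stricker, *A teachers' note on no-arbitrage criteria*, Séminaire de Probabilités XXXV, Lecture Notes in Math. 1755, Springer, 2001, 149–152.
10. F. Kohsaka, *Sion's minimax theorem and the proximal point algorithm in Hadamard spaces*, arXiv:2605.00728 (2026).
11. L. McLinden, *A minimax theorem*, Math. Oper. Res. 9 (1984), 576–591.
12. T. Pennanen and A.-P. Perkkiö, *Stochastic programs without duality gaps*, Math. Program. 136 (2012), 91–110.
13. R. T. Rockafellar, *Minimax theorems and conjugate saddle-functions*, Math. Scand. 14 (1964), 151–173.
14. R. T. Rockafellar, *Convex analysis*, Princeton University Press, 1970.
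15. R. T. Rockafellar, *Monotone operators associated with saddle-functions and minimax problems*, Proc. Sympos. Pure Math. 18, Part 1 (1970), 241–250.
16. A. Rubinstein, *The electronic mail game: strategic behavior under "almost common knowledge"*, Amer. Econom. Rev. 79 (1989), 385–391.
17. R. Schmidt, *Ein Ordnungsbegriff für Graphen ohne unendliche Wege mit einer Anwendung auf n-fach zusammenhängende Graphen*, Arch. Math. 40 (1983), 283–288.
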